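\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\game}[4]{\begin{array}{|c||c|c|}\hline & C & D\\ \hline\hline C & #1 & #2\\ \hline D & #3 & #4\\ \hline\end{array}}

\title{Staged Side Payments in Four Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geffner, Oesterheld and Conitzer study finite games preceded by rounds of small, binding side payments, which go on for as long as all players agree. Their main theorem says that, for a small enough cap on payments, this protocol implements every welfare-maximizing payoff profile that strictly Pareto improves a non-degenerate Nash equilibrium. We give a short proof. One schedule of at most four straight-line moves replaces their separate constructions for different supports, numbers of players and numbers of actions. The players leave deposits with one of their number, who is then the only one who needs to be deterred. Like the original proof, ours does not check subgame perfection in rounds opened by all players jointly disobeying an instruction to stop. It checks every other history.
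\end{abstract}

\section{Introduction}

Players who can make binding promises of money before a game ought to be able to reach its best outcome, since those who gain from it can compensate those who lose. But the promises are strategic choices too, and Jackson and Wilkie~\cite{JW} showed that one round of them need not lead to efficiency. Geffner, Oesterheld and Conitzer~\cite{GOC} recovered efficiency by slowing the process down. In their model, payments are pledged in small amounts, and after each round any player may call a halt and have the current game played. They show that the players can then implement any division of the maximum welfare that gives each of them strictly more than some non-degenerate equilibrium $\sigma$.

Their proof works to keep $\sigma$ available as a threat while the payoffs change. This takes six constructions, according to the support of $\sigma$ and the size of the game, and a further one for the transfers. We let $\sigma$ go as soon as the players have left deposits with a single \emph{banker}. The following game of Chicken shows the whole construction.

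\begin{example}\label{ex:chicken}
The mixed equilibrium of the first game gives each player $-1$. The target is the outcome $(C,C)$, with payoffs $(0,0)$.
{\small
\[
\game{(0,0)}{(-2,1)}{(1,-2)}{(-3,-3)}
\ \xrightarrow{\,1\,}\
\game{(0,0)}{(-5,1)}{(1,-5)}{(-6,-6)}
\ \xrightarrow{\,2\,}\
\game{(-1,1)}{(-6,2)}{(0,-4)}{(-7,-5)}
\]
\[
\xrightarrow{\,3\,}\
\game{(-1,1)}{(-7,1)}{(0,-6)}{(-6,-6)}
\ \xrightarrow{\,4\,}\
\game{(0,0)}{(-6,0)}{(0,-6)}{(-6,-6)}
\]}
\end{example}

Each arrow stands for many small rounds. First, each player burns $3$ whenever the \emph{other} plays $D$. Second, the row player (the \emph{agent}) pays the column player (the banker) a deposit of $1$ at every outcome. Neither move changes any best reply. From now on no outcome gives the agent more than her target, so only the banker needs to be deterred, and any equilibrium in which the agent plays $D$ will do. Third, the players move to a game in which $D$ is dominant for the agent. Fourth, the banker pays the agent $1$ for playing $C$. He cannot gain by paying less, because she can fall back on $D$. In the final game no player's action affects her own payoff, so $(C,C)$ is an equilibrium.

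The same moves work in a general game. The one point that needs thought is who should be the agent, and a small tie-breaking perturbation settles it.

\subsection{Related Work}

The closest work is~\cite{GOC}, and we know of no other proof of its main theorem. We keep three of its tools: trigger strategies, the use of compactness to cut a path of games into rounds, and the implicit function theorem for non-degenerate equilibria (compare Harsanyi~\cite{Harsanyi}). Payments that leave best replies unchanged also appear there, in Appendices B and C. We prove everything that we use from that paper. What we add is the reduction to one banker, the choice of the agent, and the last two moves.

These ideas have relatives elsewhere. Punishment by a Nash equilibrium goes back to Friedman~\cite{Friedman}, and Williamson~\cite{Williamson} studies hostages as a support for exchange. Salizzoni et al.~\cite{Deposits} use gradually accumulated deposits and player-specific Nash threats in finitely repeated games. Their deposits are held by a neutral intermediary, whereas our banker is a player. Our last move holds the agent exactly to her outside option, as in the menu auctions of Bernheim and Whinston~\cite{BW}. Other models of pre-play commitment include disarmament games~\cite{DC}, mediated transfers~\cite{LFO} and payments in sender-receiver games~\cite{Geffner}.

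Section~\ref{sec:defs} sets up the model, Section~\ref{sec:results} states the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:variants}, which the proof does not use, discusses two details of the model.

\section{Basic Definitions and Notation}\label{sec:defs}

\subsection{Normal-form games}

Fix players $1,\dots,n$ with finite nonempty action sets $A_i$, and let $A=A_1\times\dots\times A_n$. We identify a game with its payoff function $g:A\to\mathbb R^n$, extended to mixed profiles by expectation. Games carry the maximum norm, $[g,g']$ is the segment between two games, and inequalities between functions are meant at every outcome. The welfare of $g$ is $w_g=\sum_i g_i$. An \emph{equilibrium} of $g$ is a mixed Nash equilibrium; every finite game has one~\cite{Nash}.

A game $d$ is \emph{neutral} if, for every $i$, the payoff $d_i(a)$ does not depend on $a_i$. Adding a neutral game changes no best reply. We regard a vector in $\mathbb R^n$ as a constant, and hence neutral, game.

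\subsection{$\delta$-commitment games}

Let $\Gamma$ be a game with payoff function $u$, and let $\delta>0$. The extension $\Gamma^\delta$ of~\cite{GOC} proceeds in rounds.
\begin{enumerate}
\item The players simultaneously pledge nonnegative payments for each outcome. A payment goes to another player or is burned. Each player may pledge a total of at most $\delta$ per outcome.
\item The pledges are announced, and the payoffs are updated for good.
\item The players vote. If all vote to continue, a new round starts. Otherwise they play the current game.
\end{enumerate}
We take votes to be public; Appendix~\ref{sec:variants} shows that Theorem~\ref{thm:main} does not depend on this. Given a strategy profile, a stop is \emph{overridden} if every player is told to vote to stop and every player votes to continue.

\begin{definition}\label{def:eq}
A \emph{$\delta$-commitment equilibrium} of $\Gamma$ is a strategy profile of $\Gamma^\delta$ that is subgame perfect in the following sense: at every history without an overridden stop, no player gains by changing her continuation strategy.
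\end{definition}

The definition in~\cite{GOC} says ``subgame perfect'' without mentioning overridden stops. The proof there (see its Lemma~1) checks deviations by one player from the schedule, and does not treat the rounds that follow an overridden stop. Definition~\ref{def:eq} makes this convention explicit. It can be dropped whenever $\Gamma^\delta$ has any subgame perfect equilibrium at all in the unrestricted sense (Appendix~\ref{sec:variants}).

\subsection{Non-Degenerate Equilibria and Punishable Players}

Let $\sigma$ be an equilibrium of $u$, let $B_i$ be the support of $\sigma_i$, and fix $c_i\in B_i$. For a game $g$, consider the following square polynomial system in $p\in\prod_i\mathbb R^{B_i}$:
\begin{equation}\label{eq:system}
\sum_{a_i\in B_i}p_i(a_i)=1,\qquad g_i(c_i,p_{-i})-g_i(a_i,p_{-i})=0\quad(a_i\in B_i\setminus\{c_i\}),\qquad i=1,\dots,n.
\end{equation}
As in~\cite{GOC}, $\sigma$ is \emph{non-degenerate} if the Jacobian of this system with respect to $p$ is invertible at $(g,p)=(u,\sigma)$, and every action outside $B_i$ gives player $i$ strictly less than $u_i(\sigma)$ against $\sigma_{-i}$.

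\begin{lemma}\label{lem:ift}
If $\sigma$ is non-degenerate and $x_i>u_i(\sigma)$ for all $i$, then every game $g$ close enough to $u$ has an equilibrium $p$ with $g_i(p)<x_i$ for all $i$.
\end{lemma}

\begin{proof}
By the implicit function theorem, \eqref{eq:system} has a solution $p(g)$ that is continuous in $g$ near $u$, with $p(u)=\sigma$. For $g$ close to $u$, its coordinates remain positive, the actions outside the supports remain strictly worse, and the payoffs remain below $x$.
\end{proof}

\begin{definition}
Given a target $x\in\mathbb R^n$, let $S_i$ be the set of games $g$ that have an equilibrium $p$ with $g_i(p)\le x_i$. Player $i$ is \emph{punishable at $g$} if $g$ lies in the interior of $S_i$.
\end{definition}

If $d$ is neutral and $d_i\le0$, then $S_i+d\subseteq S_i$. For such $d$, therefore,
\begin{equation}\label{eq:neutral}
i\text{ is punishable at }g\quad\Longrightarrow\quad i\text{ is punishable at }g+d.
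\end{equation}

\section{Main Results}\label{sec:results}

Our first statement is the main theorem of~\cite{GOC} (Theorem~2 there).

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite game with payoff function $u$ and a non-degenerate equilibrium $\sigma$. Suppose that $\sum_ix_i=\max_a w_u(a)$ and that $x_i>u_i(\sigma)$ for all $i$. Then, for every sufficiently small $\delta>0$, $\Gamma$ has a $\delta$-commitment equilibrium (Definition~\ref{def:eq}) with payoffs $x$.
\end{theorem}

By Lemma~\ref{lem:ift}, it is a special case of the next theorem, in which the punishments may be degenerate and may differ between players.

\begin{theorem}\label{thm:general}
Let $\Gamma$ be a finite game with payoff function $u$, and let votes be public. Suppose that $\sum_ix_i=\max_a w_u(a)$ and that every player is punishable at $u$ for the target $x$. Then, for every sufficiently small $\delta>0$, $\Gamma$ has a $\delta$-commitment equilibrium (Definition~\ref{def:eq}) with payoffs $x$.
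\end{theorem}

\subsection{About the Original Proof}

The proof in~\cite{GOC} goes through a companion theorem for a model in which money can only be burned. That theorem is split into three cases with partial support and three with full support. The latter use row operations on the Jacobian for two players, perturbations that preserve the Jacobian for three or more, and a special protocol for $2\times2$ games. We neither use nor reprove the companion theorem. Supports and Jacobians do not appear again below, and players with only one action need no special treatment.

\section{Proof of Theorem~\ref{thm:general}}\label{sec:proof}

Subtracting $x_i$ from $u_i$, we may assume that $x=0$. Fix a welfare-maximizing outcome $a^*$, so that $w_u(a^*)=0$. We have $n\ge2$, since a lone player would get $\epsilon>0$ in every equilibrium of $u+\epsilon$ and would not be punishable.

\subsection{Safe Moves}

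A \emph{move} is a pair of games $g\to g'$ with $w_{g'}\le w_g$. Under the cap $\delta$, it is carried out in $N=\max\{1,\lceil\|g'-g\|/\delta\rceil\}$ rounds, each of which adds $(g'-g)/N$ to the game. At each outcome, the players whose payoffs must fall pay exactly that amount and receive nothing. The others pay nothing and receive exactly their increase, and what is left over is burned.

The move is \emph{safe for $i$} if the following holds for all sufficiently small $\delta$: in each round of this schedule, if the other players make their scheduled pledges, then the updated game lies in $S_i$ whatever $i$ pledges.

\begin{lemma}\label{lem:safe}
A move $g\to g'$ is safe for $i$ if either
\begin{itemize}
\item[(a)] $g_i\le0$ and $g'_i\le0$, or
\item[(b)] $i$ is punishable at every game in $[g,g']$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Player $i$ receives only her scheduled increases, and her own pledges cannot raise her payoff. Her updated payoff at each outcome $a$ is thus at most $\max\{g_i(a),g_i'(a)\}\le0$, so any equilibrium will do.

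(b) The segment is compact and lies in the interior of $S_i$, so for small $\delta$ every game within $\delta$ of it lies in $S_i$. By changing her pledge, $i$ changes each payoff by at most $\delta$.
\end{proof}

\begin{lemma}\label{lem:trigger}
Suppose that a finite chain of moves, each safe for all players, leads from $u$ to a game in which $a^*$ is an equilibrium with payoffs $0$. Then, for all sufficiently small $\delta$, there is a $\delta$-commitment equilibrium with payoffs $0$.
\end{lemma}

\begin{proof}
The players make the scheduled pledges. They all vote to stop after the last round or after any unscheduled pledge, and otherwise they vote to continue. If all rounds were completed with the scheduled pledges, they play $a^*$. If player $i$ alone made an unscheduled pledge, or if nobody did and $i$ alone voted to stop early, they play an equilibrium of the current game that gives $i$ at most $0$. Safety provides one, which we fix as a function of $i$ and the game. In all other cases they play a fixed equilibrium of the current game.

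The final actions are always mutual best replies. When all players are told to stop, a single vote changes neither the result of the vote nor the equilibrium played. Every other history without an overridden stop is on the schedule. There, complying yields $0$, while a deviation ends the commitment phase in the same round and yields at most $0$.
\end{proof}

\subsection{The Agent and the Banker}

Define a neutral game $\chi$ by
\[
\chi_i(a)=\begin{cases}0&\text{if }a_{-i}=a^*_{-i},\\ 1&\text{otherwise.}\end{cases}
\]
Thus $\chi_i(p)$ is the probability that someone other than $i$ departs from $a^*$. We have $\chi(a^*)=0$ and, as $n\ge2$, $w_\chi(a)\ge1$ for every $a\ne a^*$.

The banker will be player $2$. Call a game \emph{threatening} if
\begin{itemize}
\item[(A)] it has a strict pure equilibrium $p$ with $\chi_2(p)=1$, or
\item[(B)] all its equilibria $p$ have $\chi_2(p)>0$.
\end{itemize}
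This property depends only on the best replies of the game.

\begin{lemma}\label{lem:threat}
Let $T$ be a compact set of threatening games. For all sufficiently large $L$, player $2$ is punishable at $g-L\chi$ for every $g\in T$.
\end{lemma}

\begin{proof}
We claim that, for some $\eta>0$, every game within $\eta$ of $T$ has an equilibrium $p$ with $\chi_2(p)\ge\eta$. Otherwise there are games $g^k$ within $1/k$ of $T$ all of whose equilibria have $\chi_2<1/k$. Pick an equilibrium $p^k$ of each. Along a subsequence, $g^k\to g\in T$ and $p^k\to p$. Then $p$ is an equilibrium of $g$ with $\chi_2(p)=0$, so $g$ fails (B). It also fails (A), because a strict equilibrium of $g$ is an equilibrium of all nearby games. This contradiction proves the claim.

Let $R$ bound the norms of the games within $\eta$ of $T$. Subtracting $L\chi$ from such a game preserves the equilibrium in the claim, which then gives player $2$ at most $R-L\eta$. So every $L\ge R/\eta$ works.
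\end{proof}

Next we break ties. Choose a game $h$ with $h(a^*)=u(a^*)$ in which no player has the same payoff at two different outcomes. Take it so close to $u$ that every player is punishable throughout $[u,h]$.

The agent will be player $1$. Given an action $b\in A_1\setminus\{a_1^*\}$, let $e$ be the game in which she pays the banker one unit unless she plays $b$:
\[
e(a)=\begin{cases}(0,0,0,\dots,0)&\text{if }a_1=b,\\ (-1,1,0,\dots,0)&\text{otherwise.}\end{cases}
\]
In $e$ the action $b$ is strictly dominant, so $e$ satisfies (B). Adding $\beta e$ to a game, with $\beta\ge0$, has the same effect on best replies as giving player $1$ a bonus of $\beta$ for playing $b$.

\begin{lemma}\label{lem:roles}
If $a^*$ is not an equilibrium of $h$, then we can number the players and choose $b$ so that $h+\beta e$ is threatening for every $\beta\ge0$.
\end{lemma}

\begin{proof}
Suppose first that $h$ has an equilibrium $p$ with $\chi_i(p)=0$ for some player $i$, and call her player $1$. She has a unique best reply $b$ to $a^*_{-1}$, so $p=(b,a^*_{-1})$, and $b\neq a_1^*$ by assumption. This equilibrium is strict because $h$ has no ties, and a bonus for $b$ keeps it strict. Hence (A) holds for every $\beta\ge 0$.

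Otherwise, let player $1$ be anyone who has an action $b\ne a_1^*$; there is such a player because $a^*$ is not an equilibrium. Suppose that $h+\beta e$ had an equilibrium $p$ with $\chi_2(p)=0$. In it player $1$ plays $a_1^*$ in spite of the bonus for $b$, so $p$ is also an equilibrium of $h$. We have just excluded this, so (B) holds.
\end{proof}

\subsection{The Four Moves}

If $a^*$ is not an equilibrium of $h$, number the players and choose $b$ as in Lemma~\ref{lem:roles}. Otherwise use any numbering. Define
\[
m_i=\max_{a_i\in A_i}h_i(a_i,a^*_{-i}),\qquad y_i=-m_i\quad(i\ne2),\qquad y_2=\sum_{i\ne2}m_i .
\]
For a large constant $K$, the chain is
\[
u\ \xrightarrow{\ 1\ }\ h-K\chi\ \xrightarrow{\ 2\ }\ h+y-K\chi\ \xrightarrow{\ 3\ }\ e-2K\chi\ \xrightarrow{\ 4\ }\ -2K\chi ,
\]
except that we stop after Move~2 if $a^*$ is an equilibrium of $h$. The games $h$, $y$ and $e$ do not depend on $K$, and $K$ is fixed before $\delta$.

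Moves 2 and 4 preserve welfare. Moves 1 and 3 keep it equal to $0$ at $a^*$ and, for large $K$, lower it at every other outcome. So all four are indeed moves. For large $K$ we also have
\begin{equation}\label{eq:max}
h_i-K\chi_i\le m_i\qquad\text{for all }i.
\end{equation}
It remains to check the hypotheses of Lemma~\ref{lem:trigger}.

\paragraph{Move 1.} Each game on this segment is a game of $[u,h]$ minus a nonnegative multiple of $\chi$. By \eqref{eq:neutral} and Lemma~\ref{lem:safe}(b), the move is safe for everyone.

\paragraph{Move 2, for a player with $y_i=-m_i$.} If $m_i\ge0$, the move only adds neutral games that weakly lower her payoff, so \eqref{eq:neutral} and Lemma~\ref{lem:safe}(b) apply again. If $m_i<0$, then by \eqref{eq:max} her payoffs are at most $0$ at both ends, and Lemma~\ref{lem:safe}(a) applies.

If $a^*$ is an equilibrium of $h$, we are done. In that case $m=h(a^*)$, whose coordinates sum to $0$, so $y_i=-m_i$ holds for the banker too. After Move~2, $a^*$ is an equilibrium with payoffs $h(a^*)+y=0$. From now on assume that $a^*$ is not an equilibrium of $h$.

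\paragraph{Moves 3 and 4, for $i\ne2$.} By \eqref{eq:max} and $e_i\le0$, her payoffs are at most $0$ in the last three games of the chain. Lemma~\ref{lem:safe}(a) applies.

\paragraph{Moves 2 and 3, for the banker.} Each game on these segments has the form $g-L\chi$, where $L\ge K$ and $g$ lies in the compact set $T=[h,h+y]\cup[h+y,e]$. Every game in $T$ other than $e$ has the same best replies as $h+\beta e$ for some $\beta\ge0$. So all games in $T$ are threatening, by Lemma~\ref{lem:roles}. For large $K$, Lemmas~\ref{lem:threat} and~\ref{lem:safe}(b) show that both moves are safe for him.

\paragraph{Move 4, for the banker.} Nobody else pays during this move. Whatever he pledges, the updated game $z$ arises from $e-2K\chi$ by payments of his alone. These cannot lower the agent's payoff, nor raise the sum of hers and his. Hence
\[
z_1(b,a_{-1})\ge-2K\chi_1(a)\qquad\text{and}\qquad z_1(a)+z_2(a)\le-2K\chi_1(a)-2K\chi_2(a)
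\]
for all $a$. In any equilibrium $p$ of $z$, the agent gets at least what $b$ would give her, so $z_1(p)\ge-2K\chi_1(p)$. Subtracting gives $z_2(p)\le-2K\chi_2(p)\le0$, and the move is safe.

\medskip
The final game $-2K\chi$ is neutral, so $a^*$ is an equilibrium of it, with payoffs $0$. Lemma~\ref{lem:trigger} now gives Theorem~\ref{thm:general}, and with it Theorem~\ref{thm:main}. \qed

\section{Conclusion}\label{sec:conclusion}

The theorem of Geffner, Oesterheld and Conitzer does not require the players to preserve their original equilibrium. That equilibrium is needed only until the deposits are in place. After that one player remains to be deterred, and the agent's outside option deters him through the last round.

Two questions remain. First, our bound on $\delta$ comes from compactness, and it would be useful to know how few rounds suffice. Second, we do not know whether $\Gamma^\delta$ always has a profile that is optimal even after overridden stops, without a public random signal. Neither~\cite{GOC} nor this paper proves that, and existence can fail in other dynamic games with a continuum of actions~\cite{HRR}.

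\appendix

\section{Two Details of the Model}\label{sec:variants}

\paragraph{Play after an overridden stop.} No single player can override a stop, so the proof of Lemma~\ref{lem:trigger} does not depend on what happens afterwards. If $\Gamma^\delta$ has any profile that is subgame perfect at all histories, let the players follow it after an overridden stop. The result is subgame perfect at all histories and has payoffs $x$.

Such a completion always exists if a uniform public random signal is observed just before the final actions. Simon and Zame~\cite{SZ} prove the following. If the strategy sets are compact metric spaces, and $Q$ is a bounded upper hemicontinuous correspondence from strategy profiles to payoff vectors with nonempty compact convex values, then some Borel selection of $Q$ defines a game with a mixed equilibrium. In each round after an overridden stop, apply this with $Q$ mapping the pledges to the convex hull of the equilibrium payoffs of the updated game. The players pledge according to the mixed equilibrium, all vote to stop, and use the signal to realize the selected payoff as a lottery over equilibria.

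\paragraph{Secret votes.} We used the votes only to learn who stopped early. This is unnecessary if every scheduled game has one equilibrium that gives all players at most $0$. Under the hypotheses of Theorem~\ref{thm:main} we can arrange this. Take $h$ so close to $u$ that Lemma~\ref{lem:ift} applies throughout $[u,h]$, which covers Move~1. Let $\sigma'$ be the equilibrium that it provides for $h$. If Lemma~\ref{lem:roles} is needed, take $p=\sigma'$ in its proof whenever $\chi_i(\sigma')=0$ for some $i$; this ensures that $\chi_2(\sigma')>0$. For large $K$, the equilibrium $\sigma'$ then gives everyone at most $0$ throughout Move~2. In Moves 3 and 4 the banker's punishment serves for all players, since nobody else has a positive payoff at any outcome.

\end{document}
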